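# RATIONAL AND INTEGER SOLUTIONS OF CONVEX POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

Let a convex set in $R^n$ be described, without quantifiers, by $m$ polynomials of degree at most $d$ with $\ell$-digit integer coefficients. We show that if it contains a rational point, then it contains one with $\ell d^{O(n)}$ digits, and that this order of the exponent is optimal. Such a point can be found in time $\ell^{O(1)}(md)^{O(n)}$. For integer points we obtain the bound $\ell d^{O(n)}$ when one of them lies in the relative interior, and $\ell d^{O(n^2)}$ in general.

## Introduction

Let $f_1,\dots,f_m$ be polynomials in $n\ge1$ variables, of degree at most $d$, where $d\ge2$, with integer coefficients of modulus less than $2^\ell$. By a *system* we mean a Boolean formula $\Phi$ in the conditions $f_i>0$, $f_i=0$, $f_i<0$. The system is *convex* if its solution set

$$Y=\{x\in R^n\mid \Phi(x)\} \tag{0.1}$$

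is convex. The individual polynomials need not be convex, and $Y$ need not be closed, bounded, or of full dimension. Convexity is assumed throughout, and our algorithms do not test it.

For a rational vector $x=(p_1/q,\dots,p_n/q)$ with least common denominator $q$, put $H(x)=\max\{q,|p_1|,\dots,|p_n|\}$. Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute.

Khachiyan's exact algorithms for linear programming [1] start from a bound on the size of a solution. His paper ends with an example showing that no polynomial bound on the number of digits survives for convex quadratic inequalities. In degree $d$ the example reads

$$x_1\ge 2^{\ell-1},\qquad x_{j+1}\ge x_j^d,\quad j=1,\dots,n-1, \tag{0.2}$$

and all its solutions have $\log x_n\ge(\ell-1)d^{n-1}$.

We ask whether any convex system can require substantially more digits than (0.2). The usual estimates for real solutions do not settle this, since a compatible convex system may have no rational solution. An example is $x^2=2$, $x>0$, and the same difficulty occurs for sums of squares [2]. The rational solutions may lie in a part of $Y$ that is reached only after many successive reductions of dimension, and each reduction enlarges the coefficients.

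In Sections 2 and 3 we prove that (0.2) is extremal, up to the constant in the exponent. Every convex system with a rational solution has one for which

$$\log H(x)\le \ell d^{O(n)}. \tag{0.3}$$

In Section 4 we prove (0.3) for integer solutions, provided that some integer solution lies in the relative interior of $Y$. Without this proviso we obtain $\ell d^{O(n^2)}$.

Section 5 gives the corresponding algorithms. In particular, a rational solution is found, or shown not to exist, in time $\ell^{O(1)}(md)^{O(n)}$. This is the standard bound for deciding whether a real solution exists. In Section 6 we show that, with $d$ written in unary, the existence of a rational solution can be decided in polynomial memory.

*Note 1.* The closest earlier results are as follows. Khachiyan and Porkolab [3] obtained, for integer solutions of (0.1), the length $\ell d^{O(n^4)}$ and the time $\ell^{O(1)}(md)^{O(n^4)}$. They also allow quantifiers, which we do not. For rational solutions, Safey El Din and Zhi [4] reduced the exponent to $O(n^3)$. Linear matrix inequalities were treated further in [5]. Better estimates for integer solutions are known when each polynomial is itself convex or quasiconvex [6, 7], but this condition excludes conic and matrix inequalities.

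The descent through rational affine subspaces that we use comes from [3, 4]. The main new point is that a step which removes $e$ variables multiplies the length of the coefficients by only $d^{O(e)}$, however many variables remain.

## 1. Auxiliary facts

Let $\|f\|$ be the sum of the moduli of the coefficients of a polynomial $f$, so that $\|fg\|\le\|f\|\,\|g\|$. We shall meet systems of degree at most $d$ in $k\le n$ variables. We call $\tau$ a *bound* for such a system if

$$\|f_i\|\le2^\tau\quad\text{for all } i,\qquad \tau\ge nd. \tag{1.1}$$

There are at most $(d+1)^n\le 2^{nd}$ monomials, so $\tau_0=\ell+nd\le\ell d^{O(n)}$ is a bound for (0.1).

Time means the number of bit operations. From estimates of time we omit a factor polynomial in the length of the Boolean formula $\Phi$. We use the following known results, of which A–C do not require convexity.

**A** (see [8] and [3]). A compatible system in $k\ge1$ variables with bound $\tau$ has a real solution whose coordinates have modulus at most $2^{\tau d^{O(k)}}$.

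**B** ([8], Chapter 14). The projection of the solution set of such a system on one or two coordinates can be described by integer polynomials of degree $d^{O(k)}$ and norm at most $2^{\tau d^{O(k)}}$.

Neither estimate depends on $m$. Indeed a term $\log m$ would be absorbed, since at most $2^{(\tau+2)(d+1)^k}$ distinct polynomials satisfy (1.1).

**C** ([9, 10]). Compatibility over $R$ can be decided in time $\tau^{O(1)}(md)^{O(k)}$. For a compatible system, a dyadic vector within distance $\varepsilon$ of a solution can be found in time $(\tau+\log(1/\varepsilon))^{O(1)}(md)^{O(k)}$.

**D** ([11, 12]). The width of a set in the direction $c$ is the length of its image under $x\mapsto c^Tx$. There is an integer $\omega=k^{O(1)}$ such that every compact convex body in $R^k$ without integer points has width at most $\omega$ in some non-zero integer direction. For a rational simplex, an integer point or such a direction can be found in time $k^{O(k)}$ times a polynomial in the input length.

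**E** ([13], Chapter 5). Suppose that linear equations in $k$ variables with $\beta$-digit integer coefficients have an integer solution. Then their integer solutions have a one-to-one parametrization $x=x^0+Mz$, $z\in Z^{k'}$, where $x^0$ and $M$ have integer entries with $k^{O(1)}\beta$ digits. Solvability can be decided, and the parametrization found, in polynomial time.

**Lemma 1**

Let $Y\ne\varnothing$ be the solution set of a convex system, and let $A$ be its affine hull. Let $I$ be the set of those $i$ for which $f_i$ vanishes identically on $A$. There is a point $p\in Y$ with $f_i(p)\neq0$ for all $i\notin I$. In a neighbourhood of $p$, the sets $Y$, $A$ and $\{x\mid f_i(x)=0,\ i\in I\}$ coincide.

*Proof.* The set $Y$ has interior points relative to $A$, while the zeros of each $f_i$, $i\notin I$, are nowhere dense in $A$. This gives $p$. Near $p$ these polynomials keep their signs. Hence a common zero of the $f_i$, $i\in I$, near $p$ has the same sign vector as $p$, and belongs to $Y$. The other inclusions are obvious. ∎

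**Lemma 2**

Let $Y\subseteq R^k$, $k\ge1$, be given by a convex system with bound $\tau$, and let $Y$ have interior points. Then $Y$ contains a cube $\|x-p\|_\infty\le2^{-\sigma}$ with rational centre $p$, where $\log H(p)\le\sigma$ and $\sigma=\tau d^{O(k)}$.

*Proof.* Let $\epsilon_i=\pm1$ be the signs of the non-zero polynomials $f_i$ at the point of Lemma 1. The system

$$s\ge1,\qquad s\,\epsilon_if_i(x)\ge1$$

in $(x,s)$ is compatible. By A it has a solution with $\|x\|_\infty,s\le\rho$, where $\log\rho=\tau d^{O(k)}$. At this solution $|f_i(x)|\ge1/\rho$.

On the cube $\|x\|_\infty\le\rho+1$, each $f_i$ has Lipschitz constant at most $d2^\tau(\rho+1)^d$. All the signs are therefore constant on a cube about $x$ of half-side $2^{-\tau d^{O(k)}}$, and this cube lies in $Y$. It remains to halve the cube and round its centre to a dyadic vector. ∎

## 2. Arithmetic of the affine hull

Let $Y\subseteq R^k$ be non-empty and given by a convex system with bound $\tau$. Suppose that its affine hull $A$ has codimension $c\ge1$. The coordinates can be split into $u\in R^{k-c}$ and $y\in R^c$ so that $A$ has the equations

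$$y_j=y_j(u)=\mu_{j0}+\sum_{i=1}^{k-c}\mu_{ji}u_i,\qquad j=1,\dots,c. \tag{2.1}$$

The set $Y$ may be as far as $2^{\tau d^{\Omega(k)}}$ from the origin. Nevertheless, the equations (2.1) satisfy an estimate with only $c$ in the exponent.

**Lemma 3**

For each $j$ there is a non-zero polynomial $P\in Z[u,z]$ such that

$$P(u,y_j(u))\equiv0,\qquad \log\|P\|\le 5\tau dc\,(2d+1)^c. \tag{2.2}$$

*Proof.* Take $I$ and $p$ from Lemma 1. Among the $f_i$, $i\in I$, choose a basis of their linear span. It has at most $2^{nd}\le2^\tau$ members. Let $F$ be the sum of their squares. Then

$$\deg F\le2d,\qquad\|F\|\le2^{3\tau},\qquad\|\partial F/\partial y_i\|\le 2d\cdot 2^{3\tau}\le2^{4\tau}.$$

Fix $u$ close to the $u$-part of $p$. By Lemma 1, $y(u)$ is an isolated zero of the non-negative function $F(u,\cdot)$. Take a closed ball about $y(u)$ containing no other zero, and minimize on it the function

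$$tF(u,y)+\frac1{2d+2}\sum_{i=1}^cy_i^{2d+2}.$$

At the minimizers $F=O(1/t)$, so they tend to $y(u)$ as $t\to+\infty$. For large $t$ they are interior to the ball and satisfy

$$y_i^{2d+1}=-t\,\frac{\partial F}{\partial y_i}(u,y),\qquad i=1,\dots,c. \tag{2.3}$$

Call a monomial $y^\alpha$ *reduced* if all $\alpha_i\le2d$. There are $N=(2d+1)^c$ reduced monomials. For a reduced $y^\alpha$, we rewrite $y_jy^\alpha$ in rounds. In each round, every term that is not reduced has one factor $y_i^{2d+1}$ replaced by the right-hand side of (2.3).

A replacement lowers the degree in $y$ by at least 2, and the initial degree is at most $2dc+1$. There are therefore at most $dc$ rounds. Each multiplies the norm by at most $2^{4\tau}$. We obtain polynomials $T_{\alpha\beta}\in Z[u,t]$, independent of the chosen value of $u$, such that at every solution of (2.3)

$$y_jy^\alpha=\sum_{\beta\ \text{reduced}}T_{\alpha\beta}(u,t)\,y^\beta,\qquad \sum_\beta\|T_{\alpha\beta}\|\le2^{4\tau dc}.$$

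The vector of reduced monomials is non-zero, since one of them is 1. Hence $y_j$ is a root of

$$\chi(u,t,z)=\det\bigl(z\delta_{\alpha\beta}-T_{\alpha\beta}(u,t)\bigr).$$

This polynomial is monic in $z$. Multiplying the sums of the norms in the rows gives $\|\chi\|\le(1+2^{4\tau dc})^N$.

Let $P(u,z)$ be the coefficient of the highest power of $t$ in $\chi$. Divide the equation $\chi=0$ at the minimizers by this power of $t$, and let $t\to+\infty$. We get $P(u,y_j(u))=0$. This holds for an open set of $u$, and hence identically. ∎

*Note 2.* Deforming the critical equations and passing to a characteristic polynomial is a standard device; see [8, 14], and Lemma 2 of [15]. Here it is applied only in the $c$ directions transversal to $A$. The other coordinates remain indeterminates, so their actual size on $Y$ never enters.

Call an affine form with algebraic coefficients *$G$-bounded* if, after multiplication by some non-zero rational integer, its coefficients are algebraic integers all of whose conjugates have modulus at most $G$.

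**Lemma 4**

Let an affine subspace $A\subset R^k$ of codimension $c\ge1$ be the zero set of $G$-bounded forms, and let $A$ contain a rational point. Let $L$ be the affine hull of $A\cap Q^k$, and let $e\ge c$ be its codimension. After renumbering the coordinates, $L$ has equations

$$qx_i=p_{i0}+\sum_{j>e}p_{ij}x_j,\qquad i=1,\dots,e, \tag{2.4}$$

with integers $q>0$ and $p_{ij}$ of modulus at most $(eG)^e$.

*Proof.* Scale the forms as in the definition, and take all their conjugates in a normal extension of $Q$. Every rational point of $A$ is a zero of all these conjugates. Their linear span is invariant under the Galois group. Its reduced echelon basis is unique, and so is rational. The common real zeros of the conjugates thus form a rational affine subspace which lies in $A$ and contains $A\cap Q^k$. This subspace is $L$.

Choose $e$ independent conjugate forms. By Cramer's rule, the coefficients of the solved equations of $L$ are ratios $\Delta_\nu/\Delta_0$, where the $\Delta_\nu$ are, up to sign, minors of order $e$ of their matrix. These minors are algebraic integers, and all their conjugates have modulus at most $(eG)^e$.

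Since the ratios are rational, we can write

$$(\Delta_0,\Delta_1,\dots)=\gamma\,(q,p_1,\dots),$$

where $q>0,p_1,\dots$ are integers with greatest common divisor 1. Then $\gamma$ is an integer combination of the $\Delta_\nu$, and so is a non-zero algebraic integer. Some conjugate of $\gamma$ has modulus at least 1. Applying the corresponding automorphism to the last equation gives the estimate. ∎

**Lemma 5**

Let $Y\subseteq R^k$ be given by a convex system with bound $\tau$. Suppose that $Y$ contains a rational point but has no interior points. Then the rational points of the affine hull of $Y$ span an affine subspace (2.4) of some codimension $e\ge1$, whose coefficients have $\tau d^{O(e)}$ digits.

*Proof.* Fix $j$ and take $P$ from Lemma 3. The form $\lambda=z-y_j(u)$ divides $P$ in $R[u,z]$. We show that $\lambda$ is $\|P\|^2$-bounded.

Homogenize $\lambda$ and $P$ with a variable $u_0$, and fix $i\ge0$. Regard both as polynomials in the variables other than $u_i$ and $z$, and take the coefficient of the lexicographically least monomial. This operation is multiplicative. It shows that $z-\mu_{ji}u_i$ divides a non-zero binary form whose coefficients are among those of $P$. Thus $\mu_{ji}$ is a root of a non-zero integer polynomial of norm at most $\|P\|$. In particular it is algebraic, and its conjugates have modulus at most $\|P\|$.

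Now order the monomials lexicographically with $z$ first, and let $a$ be the leading coefficient of $P$. Write $P=\lambda S$ over the number field generated by the $\mu_{ji}$. The leading coefficient of $S$ is also $a$. For a non-Archimedean absolute value $v$ of this field, let $|\cdot|_v$ denote the largest absolute value of a coefficient. Gauss's lemma gives

$$|a\lambda|_v\le|S|_v|\lambda|_v=|P|_v\le1.$$

So the coefficients of $a\lambda$ are algebraic integers. Since $|a|\le\|P\|$, the form $\lambda$ is $\|P\|^2$-bounded.

By (2.2), Lemma 4 applies with $\log G=\tau d^{O(c)}$. As $c\le e$, we have $e\log(eG)\le\tau d^{O(e)}$. ∎

## 3. Localization of rational solutions

**Theorem 1**

If the convex system (0.1) has a rational solution, it has one with $\log H(x)\le\ell d^{O(n)}$.

*Proof.* We construct convex systems with solution sets $Y_s\subseteq R^{k_s}$ and bounds $\tau_s$, each having a rational solution. We start from $Y_0=Y$, and stop when $k_s=0$ or $Y_s$ has interior points.

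If we have not stopped, Lemma 5 gives equations (2.4), of some codimension $e_s\ge1$, which hold at all rational points of $Y_s$. Let $G_s$ be the largest modulus of their coefficients. Substitute these equations into the polynomials and multiply by $q^d$. The signs are unchanged. We obtain a convex system in $k_{s+1}=k_s-e_s$ variables, again of degree at most $d$, with bound

$$\tau_{s+1}=\tau_s+d\log\bigl((n+1)G_s\bigr)\le\tau_s\,d^{Ce_s}. \tag{3.1}$$

Here $C$ is an absolute constant. The rational points $x'\in Y_{s+1}$ correspond to the rational points $x\in Y_s$, and

$$H(x)\le(n+1)G_s\,H(x'). \tag{3.2}$$

Since $\sum e_s\le n$, the process stops at some step $t$, and $\tau_t\le\tau_0d^{Cn}$. If $k_t\ge1$, Lemma 2 gives a rational point of $Y_t$ with $\log H\le\tau_td^{O(n)}$. If $k_t=0$, we take the empty vector, with $H=1$.

By (3.1) and (3.2), the return to the original variables adds at most $\tau_t$ to $\log H$. This proves the theorem. ∎

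Example (0.2), with $\ell\ge2$, shows that the exponent must grow linearly with $n$.

## 4. Localization of integer solutions

As in [3], we first fix the values of all rational linear forms that are bounded on $Y$. We estimate these forms by means of the difference set $Y-Y$, whose description needs only one block of quantifiers.

Let $Y\subseteq R^k$ be convex with interior points. Then $K=Y-Y$ is convex and symmetric, and 0 is an interior point of it. The recession cone of its closure is therefore a linear subspace $E$. This subspace lies in $K$, and $K$ is bounded modulo $E$. Consequently,

$$c^Tx\text{ is bounded on }Y\iff c\in E^\perp. \tag{4.1}$$

**Lemma 6**

Let $Y\subseteq R^k$, $k\ge1$, have interior points and be given by a convex system with bound $\tau$. The space $E^\perp\cap Q^k$ has a basis of integer vectors $c_1,\dots,c_g$, where $g\ge0$, such that $\|c_i\|_\infty$ and $\sup_Y|c_i^Tx|$ are at most $2^{\tau d^{O(k)}}$.

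*Proof.* If $E=0$ or $E=R^k$, the choice of basis is obvious. Otherwise split the coordinates so that $E$ is a graph $y=Mu$. Fix an entry $\mu=M_{ji}$ and consider the plane set

$$\Sigma=\{(u_i,y_j)\mid (u,y)\in Y-Y,\ \ u_{i'}=0\text{ for }i'\ne i\}.$$

It is convex and contains the line $y_j=\mu u_i$. By (4.1), the form $y_j-\mu u_i$ is bounded on it. Its boundary therefore contains a line of slope $\mu$.

The set $\Sigma$ is a projection of the solution set of a system in $2k+2$ variables. By B it is described by polynomials of norm at most $2^{\tau d^{O(k)}}$. At each boundary point some non-zero polynomial of this description vanishes, so one of them vanishes on the whole line. If $h$ is its homogeneous part of highest degree, then $h(1,\mu)=0$.

Thus each entry of $M$ is a root of a non-zero integer polynomial of norm at most $2^{\tau d^{O(k)}}$. The equations of $E^\perp$ are $u+M^Ty=0$. Multiply each equation by the product of the leading coefficients of the polynomials belonging to its entries. There are at most $k$ factors, so these forms are $G$-bounded with $\log G=\tau d^{O(k)}$. Lemma 4, applied to $E^\perp$, gives the basis.

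Finally, $c_i^TY$ is a bounded interval. By B its endpoints are roots of non-zero integer polynomials of norm at most $2^{\tau d^{O(k)}}$, which gives the last estimate. ∎

**Lemma 7**

In the setting of Lemma 6, let $C$ be the matrix with rows $c_i^T$. Suppose that $S=\{x\mid Cx=b\}$ meets the interior of $Y$. Then every rational linear form bounded on $Y\cap S$ is constant on $S$.

*Proof.* If $g=0$, this is (4.1). Otherwise $CY$ is bounded and $b$ is an interior point of it. So there is a $\delta>0$ such that, for every $x\in Y$, some $x''\in Y$ satisfies $Cx''=b-\delta(Cx-b)$.

Write an arbitrary $w\in E$ as $x-x'$ with $x,x'\in Y$. Then $Cx=Cx'$, and the points

$$\frac{\delta x+x''}{1+\delta},\qquad\frac{\delta x'+x''}{1+\delta}$$

lie in $Y\cap S$. Their difference is $\delta w/(1+\delta)$. Hence a form bounded on $Y\cap S$ vanishes on $E$. If it is rational, it is a combination of the rows of $C$. ∎

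**Lemma 8**

Let $Y\subseteq R^k$, $k\ge1$, have interior points and be given by a convex system with bound $\tau$. Suppose that no non-zero integer linear form is bounded on $Y$. Then $Y$ contains an integer point with $\log H\le\tau d^{O(k)}$.

*Proof.* Take the cube of Lemma 2, with centre $p$ and half-side $2^{-\sigma}$. For each non-zero integer vector $c$ with $\|c\|_1\le\omega2^\sigma$, the system

$$x\in Y,\qquad|c^T(x-p)|>\omega$$

is compatible. By A it has a solution $x_c$ with $\|x_c\|_\infty\le2^{\tau d^{O(k)}}$.

Let $Y'\subseteq Y$ be the convex hull of the cube and all the $x_c$. Its width exceeds $\omega$ in each of these directions $c$. In every other non-zero integer direction, the width of the cube alone exceeds $\omega$. By D, the body $Y'$ contains an integer point. ∎

For $x\in Y$, let $r(x,Y)$ be the dimension of $Y$ minus the dimension of the face of $Y$ that has $x$ in its relative interior. Thus $0\le r\le n$, and $r=0$ exactly when $x$ is in the relative interior of $Y$.

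**Lemma 9**

For every affine subspace $S$ through $x$ we have $r(x,Y\cap S)\le r(x,Y)$. The inequality is strict if $S$ misses the relative interior of $Y$.

*Proof.* Take $x$ as origin. Let $T$ be the cone generated by $Y$, and put $F=T\cap(-T)$. Then $r(x,Y)=\dim\operatorname{span}T-\dim F$. For $Y\cap S$ the corresponding objects are $T\cap S$ and $F\cap S$. Since $F\cap\operatorname{span}(T\cap S)=F\cap S$, we have

$$r(x,Y\cap S)=\dim\bigl(\operatorname{span}(T\cap S)+F\bigr)-\dim F.$$

This proves the first assertion.

If $S$ misses the relative interior, there is a linear form which vanishes on $S$, is non-negative on $Y$, and is not identically zero on $Y$. It also vanishes on $F$. Hence $\operatorname{span}(T\cap S)+F$ is a proper subspace of $\operatorname{span}T$. ∎

**Theorem 2**

Suppose that the convex system (0.1) has an integer solution $x^*$, and put $r=r(x^*,Y)$. Then it has an integer solution with

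$$\log H(x)\le\ell\,d^{O((r+1)n)}.$$

In particular, the bound is $\ell d^{O(n)}$ if the relative interior of $Y$ contains an integer point, and it is $\ell d^{O(n^2)}$ in every case.

*Proof.* To *restrict* a system to a rational affine subspace through $x^*$ will mean to substitute the parametrization from E. This preserves convexity and the bound on the degree. If the equations of the subspace have $\beta$ digits, it adds $dn^{O(1)}\beta$ to $\tau$. We keep the names $Y$ and $x^*$ in the new coordinates. If no variables remain, we stop.

We proceed in rounds of three steps.

(1) If $Y$ has no interior points, restrict to the subspace of Lemma 5. If that subspace misses the relative interior of $Y$, end the round. Otherwise the restricted set has interior points, because the subspace lies in the affine hull of $Y$.

(2) Restrict to $Cx=Cx^*$, where $C$ is as in Lemma 7. By Lemma 6, both sides have $\tau d^{O(n)}$ digits. If this subspace misses the interior of $Y$, end the round.

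(3) The restricted set now has interior points, and by Lemma 7 no non-zero integer form is bounded on it. Take the integer point supplied by Lemma 8, and stop.

By Lemma 9, a round that ends in step (1) or (2) decreases $r(x^*,Y)$. There are therefore at most $r+1$ rounds. Each multiplies $\tau$ by $d^{O(n)}$, and Lemma 8 contributes one more such factor. On returning to the original variables, the lengths of the successive parametrizations are added to $\log H$. This gives the stated bound. ∎

With strict inequalities, (0.2) defines an open convex set. The exponent in Theorem 2 is therefore of optimal order when $r=0$.

## 5. Description of the algorithms

Both algorithms rest on the following lemma. It combines the use of simultaneous approximation for thin sets, as in [16], with Lenstra's construction of a large inscribed simplex [17]. The lengths of its outputs do not depend on $\tau$.

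**Lemma 10**

Let $Y\subseteq R^k$, $k\ge1$, be given by a convex system with bound $\tau$. Let $B\ge1$ be an integer, and put $Y'=\{x\in Y\mid\|x\|_2\le2^B\}$. In time $(\tau+B)^{O(1)}(md)^{O(k)}$ we can find one of the following, with coefficients of $k^{O(1)}B$ digits:

(a) a rational hyperplane containing every rational point of $Y'$ with denominator at most $2^B$;

(b) a non-degenerate rational simplex $T'\subseteq Y'$ such that, in every direction, the width of $Y'$ is at most $8k$ times that of $T'$.

*Proof.* Put

$$\eta=\frac{2^{-2B}}{4(k+1)},\qquad q_0=2^{(k+1)^2}\eta^{-k-1},\qquad\delta=\frac{2^{-B-1}}{q_0},$$

$$v=\frac{(\delta/2k)^k}{k!},\qquad\Lambda=\frac{2^{k(B+2)}}{v},\qquad\varepsilon=\frac1{4(k+1)^2\Lambda}.$$

All these numbers have $k^{O(1)}B$ digits. Each question about $Y'$ below adds $O(1)$ polynomials to the system and is answered by C. To *approximate* a point means to find a dyadic vector, of $k^{O(1)}B$ digits, within distance $\varepsilon$ of it.

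If $Y'$ is empty, any hyperplane serves in (a). Otherwise let $z_0$ approximate a point of $Y'$.

Suppose that $z_0,\dots,z_{j-1}$ have been found, where $j\le k$. Choose a rational affine form $g(x)=a^Tx-b$, with $\|a\|_\infty=1$, that vanishes at these points. If $|g|>\delta$ at some point of $Y'$, let $z_j$ approximate such a point. Its distance from the affine hull of the previous points is at least $\delta/2k$.

Suppose instead that $|g|\le\delta$ on $Y'$. The algorithm of [18] finds, in polynomial time, an integer $1\le q\le q_0$ and an integer affine form $\tilde g$ whose coefficients differ from those of $qg$ by at most $\eta$. The linear part of $\tilde g$ is non-zero, and on $Y'$

$$|\tilde g(x)|\le q_0\delta+\eta(k+1)2^B<2^{-B}.$$

So $\tilde g$ vanishes at every rational point of $Y'$ with denominator at most $2^B$. This gives (a).

If that case never occurs, we obtain a simplex $T$ with vertices $z_0,\dots,z_k$ and volume at least $v$. Let $\beta_0,\dots,\beta_k$ be its barycentric coordinates. For any simplex of volume at least $v$ and diameter at most $2^{B+2}$, these coordinates have Lipschitz constant at most $\Lambda$.

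While some $x\in Y'$ has $|\beta_i(x)|>2$, replace $z_i$ by an approximation to such a point. Each replacement multiplies the volume by at least $3/2$, so there are $O(\log\Lambda)$ replacements. At the end, $|\beta_i|\le2$ on $Y'$ for all $i$. The width of $Y'$ in any direction is then at most $4k$ times that of $T$.

Let $T'$ be $T$ contracted by the factor $1/2$ about its centroid. It is the set where all $\beta_i\ge1/(2k+2)$. It remains to show that $T'\subseteq Y'$.

Let $p_i\in Y'$ be the point approximated by $z_i$. The matrix with entries $\beta_j(p_i)$ has the form $I+\Xi$. The columns of $\Xi$ sum to zero and have $\ell_1$-norm at most $1/(4k+4)$. For $x\in T'$, the vector $\alpha=(I+\Xi)^{-1}\beta(x)$ has sum 1 and differs from $\beta(x)$ by at most $1/(2k+2)$ in $\ell_1$-norm. Thus $\alpha\ge0$, and $x=\sum\alpha_ip_i\in Y'$. ∎

**Theorem 3**

For a convex system (0.1) we can, in time $\ell^{O(1)}(md)^{O(n)}$, either find a rational solution with $\log H\le\ell d^{O(n)}$ or establish that there is no rational solution.

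*Proof.* By Theorem 1 we can choose $B=\ell d^{O(n)}$ so that, if rational solutions exist, one of them, $x^*$, has denominator and Euclidean norm at most $2^B$. Apply Lemma 10.

In case (b), a vertex of $T'$ is a solution. In case (a), eliminate one variable by the equation of the hyperplane, and repeat with the same $B$. This is legitimate because deleting a coordinate of $x^*$ increases neither its denominator nor its norm. If no variables remain, evaluate the formula.

Any solution found extends to a rational solution of (0.1), and $x^*$ is never lost. There are at most $n$ steps, and each adds $dn^{O(1)}B$ to $\tau$. Back substitution gives a solution of $n^{O(1)}B$ digits. The estimates follow. ∎

**Corollary**

Let $A_0,\dots,A_n$ be symmetric matrices of order $p\ge2$ with $\ell$-digit integer entries. If $A_0+\sum x_iA_i\succeq0$ has a rational solution, it has one with

$$\log H(x)\le\ell\,p^{O(\min\{n,p^2\})}.$$

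Such a solution can be found, or shown not to exist, in time $(n\ell)^{O(1)}p^{O(\min\{n,p^2\})}$.

*Proof.* Keep a maximal linearly independent subset of $A_1,\dots,A_n$, and set the other variables to zero. This preserves rational solvability and leaves at most $p^2$ variables. A symmetric matrix is positive semi-definite exactly when, for each order, the sum of its principal minors of that order is non-negative. These sums are $p$ polynomials of degree at most $p$, with coefficients of $O(p(\ell+\log p))$ digits. Apply Theorem 3. ∎

*Note 3.* The factor $p^{O(\min\{n,p^2\})}$ is the one obtained in [19] for real solutions. For rational solutions, the estimates of [5] contain the factor $2^{O(\min\{n,p\}p^2)}$. Applied to Gram matrices, the corollary decides whether a polynomial is a sum of squares of polynomials with rational coefficients.

**Theorem 4**

For a convex system (0.1), an integer solution can be found, or shown not to exist, in time $\ell^{O(1)}m^{O(n)}d^{O(n^2)}$. If $Y$ is known to be open in its affine hull, time $\ell^{O(1)}(nmd)^{O(n)}$ suffices.

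*Proof.* By Theorem 2 we need only search a ball of radius $2^B$. Here $B=\ell d^{O(n^2)}$ in the first case and $B=\ell d^{O(n)}$ in the second. We use the branching scheme of [17], and begin by applying Lemma 10.

In case (a), all integer points of $Y'$ lie in one hyperplane. In case (b), apply D to $T'$. We obtain either an integer solution or a non-zero integer direction $c$ in which $Y'$ has width at most $8k\omega$. Since $T'$ contains a ball of radius $2^{-k^{O(1)}B}$, the vector $c$ has $k^{O(1)}B$ digits. The integer points of $Y'$ then lie in $k^{O(1)}$ known hyperplanes $c^Tx=b$.

Parametrize the integer points of each hyperplane by E, and continue with $k-1$ variables. In the new coordinates, $B$ is multiplied by $k^{O(1)}$ and $\tau$ increases by $dk^{O(1)}B$.

The recursion has $n^{O(n)}$ nodes, and each costs $B^{O(1)}(nmd)^{O(n)}$, where $B$ is the initial value. Both estimates follow. ∎

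## 6. Recognition in polynomial memory

The algorithm of Theorem 3 stores numbers of exponential length. If we only want to know whether a rational solution exists, this can be avoided. We must then do without lattice reduction and factorization of polynomials, and we use the fact that each step of the descent is determined by at most $n$ conjugate forms.

Let $N$ be the input length of (0.1), with $d$ written in unary. We need three known results.

(i) For a system of $m'$ polynomials of degree $d'$ in $k'$ variables, with $\tau$-digit coefficients, compatibility can be decided in parallel time $(k'\log(m'd'\tau))^{O(1)}$, apart from evaluation of the Boolean formula. A description of the projection on one coordinate can be computed within the same bound. It consists of $(m'd')^{O(k')}$ polynomials of degree $(m'd')^{O(k')}$, with coefficients of $\tau(m'd')^{O(k')}$ digits [9].

(ii) The roots of an integer polynomial can be approximated to a prescribed number of digits in the class NC [20].

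(iii) A uniform circuit can be evaluated with memory polynomial in its depth and in the logarithm of its size [21].

**Theorem 5**

For convex systems (0.1), with $d$ written in unary, the existence of a rational solution can be decided in memory $N^{O(1)}$.

*Proof.* Consider a step of the descent in Theorem 1, with current set $Y_s\subseteq R^k$. We first construct a list of $2^{N^{O(1)}}$ fractions that contains all the coefficients $p_{ij}/q$ of (2.4).

Since $Y_s$ is convex, the vectors

$$\alpha(1,x)+\alpha'(1,x'),\qquad x,x'\in Y_s,\quad\alpha,\alpha'\in R, \tag{6.1}$$

fill the linear span of $\{1\}\times Y_s$. Denote their first coordinate by $u_0$. For each splitting of the other coordinates into $u$ and $y$, and for each $i$ and $j$, consider the vectors (6.1) whose $(u_0,u)$-part is the $i$-th unit vector. By (i), compute a description of the set of their $y_j$-components.

For the splitting used in (2.1), this set is the single number $\mu_{ji}$. That number must be a root of a non-zero polynomial of the description. Let $P_1$ be the product of all the non-zero polynomials in all these descriptions. Its complex roots include every $\mu_{ji}$ and all their conjugates.

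Next consider the real numbers of the form $\pm\Delta/\Delta_0$. Here $\Delta$ and $\Delta_0\ne0$ are determinants of the same order, at most $n$, whose entries are complex roots of $w(w-1)P_1(-w)$. By the proof of Lemma 4, these numbers include all the $p_{ij}/q$.

They form a finite set. On writing each entry as a pair of real variables, this set becomes a projection of the solution set of a system in $O(n^2)$ variables, of degree $2^{N^{O(1)}}$. A second application of (i) gives a non-zero integer polynomial $P_2$ vanishing on it.

Let $a$ be the leading coefficient of $P_2$. Every rational root of $P_2$ is an integer multiple of $1/a$. Approximate all the roots to within $1/(3|a|)$ by (ii), and round their real parts to multiples of $1/a$. This is the required list.

A step of the descent is now specified by a set of eliminated coordinates and at most $n(n+1)$ positions in the list. A whole descent, of at most $n$ steps, is thus specified by $N^{O(1)}$ bits. We try all such specifications.

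We accept if one of them leads to a true formula without variables, or to a solution set with interior points. To test the latter, add the conditions $f_i\ne0$ for all polynomials that are not identically zero, and decide compatibility by (i). All the substitutions are rational, so acceptance implies that (0.1) has a rational solution. Conversely, if there is a rational solution, the descent of Theorem 1 is among those tried.

It remains to estimate the memory. Every step starts from $m$ polynomials of degree at most $d$, and multiplies the length of their coefficients by at most $2^{N^{C}}$, with $C$ absolute. All intermediate data therefore have length $2^{N^{O(1)}}$.

By (i)–(iii), and since the arithmetic operations used on integers and polynomials are in NC, each output bit of a step can be computed from the input bits of that step in memory $N^{O(1)}$. We recompute input bits whenever they are needed, instead of storing them. The recursion has depth at most $n+1$, so the total memory is $N^{O(1)}$. ∎

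## Conclusion

For rational solutions, the example at the end of [1] describes the worst case for every quantifier-free convex system, up to the constant in the exponent. The same holds for integer solutions whenever one of them lies in the relative interior.

For integer solutions confined to the relative boundary we have not determined the true exponent, which lies between $n-1$ and $O(n^2)$. The loss occurs in step (2) of Theorem 2. The values $Cx^*$ are estimated there with all the remaining variables in the exponent, and we have no counterpart of Lemma 3 for them. Nor do these results decide whether the compatibility of convex quadratic inequalities over the reals can be recognized in polynomial time.
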